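# Exact smoothing factors and optimal parameters of two-color distributive relaxation for Stokes flow in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-color distributive Jacobi relaxation for the Stokes equations is studied by local Fourier analysis (LFA) with standard coarsening. The equations are discretized on a non-staggered grid with a pressure stabilization parameter $c>0$. Zhu and Zhang optimized one relaxation weight on a square 2D grid, using only the pairs of harmonics that contain a low frequency. We include all high frequencies and find the one-sweep smoothing factor in closed form. The formula holds in every dimension $d\ge2$, for all mesh aspect ratios and all $c>0$, and it covers every pair of positive inner and outer weights for which the factor is below one. We then minimize over both weights explicitly and show that positive weights depending on the color give no further gain. With the stabilization scaled by the largest mesh size, the minimized factor is smallest exactly at $c=1/4$, in every dimension and for all aspect ratios. Its value there is about $0.250$ on a square grid and $0.384$ on a cubic grid.

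## 1. Introduction

The efficiency of a multigrid method [1-3] depends on how well its relaxation removes oscillatory errors. We study this question for the Stokes equations

$$-\Delta\vec u+\nabla p=\vec f,\qquad \nabla\cdot\vec u=0\qquad\text{in }\Omega\subseteq\mathbb R^d,\quad d\ge2, \tag{1}$$

with velocity $\vec u$, pressure $p$ and force $\vec f$.

Distributive relaxation, introduced by Brandt and Dinar [4] and analyzed by Wittum [5], transforms (1) into a triangular system and relaxes its diagonal blocks. Staggered and non-staggered versions are reviewed in [6]. Optimal smoothing factors of distributive schemes without coloring are known for the staggered scheme [7,8] and for stabilized finite elements [9]. On a non-staggered grid, the term $-ch^2\Delta_hp$ is added to the continuity equation, and the last diagonal block becomes $D_h=ch^2\Delta_h^2-\Delta_{2h}$.

For second-order operators with a $(2d+1)$-point stencil, Yavneh [10,11] analyzed red-black Gauss-Seidel and SOR smoothing in all dimensions. Hocking and Greif [12] extended the SOR analysis to complex shifts. These results do not apply to $D_h$, which couples points of the same color.

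The closest work is that of Zhu and Zhang [13], which follows their earlier 2D study [14]. Theorem 4 of [13] gives an optimal one-stage weight and a smoothing factor for $D_h$ on a square 2D grid. The reported factor is $25/217$ at $c=1/8$ and is at most $11/43$ for $c>1/27$. However, that analysis uses only the pairs $\{\theta,\theta+(\pi,\pi)\}$ with $\theta$ low. These contain one third of the high frequencies, and the corresponding fraction in dimension $d$ is $1/(2^d-1)$. We will see that the other pairs change the answer: the factor of that scheme at $c=1/8$ is at best $65/177$.

In this paper we solve the full one-sweep problem. Theorem 5 gives the exact smoothing factor and the optimal one-stage weight for all $d\ge2$, all aspect ratios and all $c>0$. It also allows an inner weight in each half-step. Theorem 6 optimizes both weights and $c$. The main difficulty is that the additional pairs have complex eigenvalues. We overcome it by proving that the whole relevant spectrum lies in a disc whose two real endpoints belong to that spectrum. All results are statements of LFA on an infinite grid, so boundary effects are not considered.

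## 2. Discretization and LFA

### 2.1 The stabilized discrete system

Let $G_h=\{(k_1h_1,\dots,k_dh_d):k\in\mathbb Z^d\}$, with the axes numbered so that $h:=h_1=\max_jh_j$. Let $\Delta_h$ be the $(2d+1)$-point Laplacian, let $\partial_j^h$ be the central first difference, and put $\nabla_h=(\partial_1^h,\dots,\partial_d^h)^T$. The stabilized operator is

$$L_h=\begin{pmatrix}-\Delta_hI_d&\nabla_h\\ \nabla_h\cdot&-ch^2\Delta_h\end{pmatrix},\qquad c>0. \tag{2}$$

The grid and the stabilization will enter through

$$W=\sum_jh_j^{-2},\quad w_j=\frac{h_j^{-2}}W,\quad w=w_1=\min_jw_j,\quad \varepsilon=\frac w{4c},\quad \delta=1+\frac12\sum_jw_j^2+\frac\varepsilon2. \tag{3}$$

Thus $\sum_jw_j=1$ and $0<w\le1/2$. For equal mesh sizes, $w=1/d$.

### 2.2 Frequencies and the smoothing factor

The Fourier modes are $\varphi_\theta(k)=\exp(i\theta\cdot k)$, with $\theta$ taken modulo $2\pi$. For standard coarsening, the low frequencies form $\Theta_{low}=(-\pi/2,\pi/2]^d$, and all others are high. The ideal coarse-grid correction $Q$ annihilates low modes and fixes high modes. Put

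$$\bar\theta=\theta+(\pi,\dots,\pi),\qquad V(\theta)=\operatorname{span}\{\varphi_\theta,\varphi_{\bar\theta}\}.$$

If a relaxation $S$ for an operator $A_h$ preserves every $V(\theta)$, its smoothing factor for $n$ sweeps is [1,2]

$$\rho(n,A_h)=\sup_{\theta,\bar\theta\ne0}\operatorname{spr}\big(QS^n|_{V(\theta)}\big)^{1/n}, \tag{4}$$

where spr denotes the spectral radius. For the system (2), $V(\theta)$ is replaced by $V(\theta)^{d+1}$.

A pair $\{\theta,\bar\theta\}$ has either one low member or none. The closure of the set of frequencies in pairs of the second kind is

$$\Theta_{mix}=\{\theta:\ \min_j\cos\theta_j\le0\le\max_j\cos\theta_j\}.$$

We use throughout the variables

$$\sigma=\sum_jw_j\cos\theta_j,\qquad v=\sum_jw_j\sin^2\theta_j,\qquad 0\le v\le1-\sigma^2. \tag{5}$$

The last inequality follows from Cauchy-Schwarz, and is an equality when all $\cos\theta_j$ agree. Passing from $\theta$ to $\bar\theta$ changes the sign of $\sigma$ and preserves $v$.

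## 3. Fourier representation of the two-color relaxation

Call a grid point red if $\sum_jk_j$ is even and black otherwise. Let $E_R$ and $E_B$ denote multiplication by the indicator functions of the two colors. For a scalar operator $A_h$ with central stencil coefficient $l_0$, define

$$S^R(\alpha)=I-\frac\alpha{l_0}E_RA_h,\qquad S^B(\alpha)=I-\frac\alpha{l_0}E_BA_h,$$

$$S(\alpha,\omega)=(1-\omega)I+\omega S^B(\alpha)S^R(\alpha),\qquad \alpha,\omega>0. \tag{6}$$

We call $\alpha$ the inner weight and $\omega$ the outer, or one-stage, weight. The one-stage optimization in [13] corresponds to $\alpha=1$, while $\omega=1$ gives the analogue of red-black SOR. Combining the two weights is the idea of accelerated overrelaxation [15].

**Proposition 1** Suppose that $\alpha A_h/l_0$ has the symbols $a-b$ at $\theta$ and $a+b$ at $\bar\theta$, with $a,b$ real. Then $T=I-S^B(\alpha)S^R(\alpha)$ preserves $V(\theta)$, and the following hold.

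(i) The eigenvalues of $I-T$ on $V(\theta)$ are the squares of the roots of
$$P_\theta(z)=z^2-bz+a-1.$$

(ii) The coefficient of $\varphi_{\bar\theta}$ in $T\varphi_{\bar\theta}$ is $\tau(\theta)=(a+b)(1-b/2)$.

Proof. Use the basis $E_R\varphi_\theta=(\varphi_\theta+\varphi_{\bar\theta})/2$, $E_B\varphi_\theta=(\varphi_\theta-\varphi_{\bar\theta})/2$. Multiplying the two half-steps gives

$$T=\begin{pmatrix}1&0\\b&1\end{pmatrix}\begin{pmatrix}a&-b\\-b&a\end{pmatrix}, \tag{7}$$

where the second factor represents $\alpha A_h/l_0$. So $I-T$ has trace $b^2-2(a-1)$ and determinant $(a-1)^2$. These are the sum and product of the squared roots of $P_\theta$, which proves (i). The modes $\varphi_\theta$ and $\varphi_{\bar\theta}$ have coordinates $(1,1)^T$ and $(1,-1)^T$. Hence $\tau=\frac12(1,-1)\,T\,(1,-1)^T$, which gives (ii). □

**Proposition 2** Let $A_h$ have a finite stencil and a real symbol, and put

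$$\Sigma=\{1-\tau(\theta):\theta\in\overline\Theta_{low}\}\cup\{z^2:P_\theta(z)=0,\ \theta\in\Theta_{mix}\}.$$

Then the relaxation (6) satisfies

$$\rho(1,A_h)=\max_{\lambda\in\Sigma}|1-\omega+\omega\lambda|. \tag{8}$$

Proof. If $\theta$ is low, then $QS$ has the eigenvalues $0$ and $1-\omega\tau(\theta)$ on $V(\theta)$. If both $\theta$ and $\bar\theta$ are high, then $Q=I$ on $V(\theta)$ and Proposition 1(i) applies. By continuity, we may pass to the closures of the two frequency sets. □

The first part of $\Sigma$ is the one examined in [13].

## 4. Smoothing analysis for Stokes flow

### 4.1 Distributive relaxation

With the usual distribution operator [1,2,13] and $\Delta_{2h}=\sum_j(\partial_j^h)^2$, we have

$$C_h=\begin{pmatrix}I_d&-\nabla_h\\0&-\Delta_h\end{pmatrix},\qquad L_hC_h=\begin{pmatrix}-\Delta_hI_d&0\\ \nabla_h\cdot&D_h\end{pmatrix},\qquad D_h=ch^2\Delta_h^2-\Delta_{2h}.$$

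Given the residual $\mathbf r$, one sweep relaxes $L_hC_h\mathbf y=\mathbf r$ from $\mathbf y=0$. The equations are treated in order, each by a scheme of the form (6), and the weights may differ between equations. Then $C_h\mathbf y$ is added to the approximation.

Thus $\mathbf y=B_h\mathbf r$ with $B_h$ block lower triangular, and the error operator is $I-C_hB_hL_h$. When $\theta,\bar\theta\neq0$, the operator $C_h$ is invertible on $V(\theta)^{d+1}$ and commutes with $Q$. It conjugates the error operator to $I-B_hL_hC_h$, which is block triangular with the scalar relaxations on its diagonal. This gives the standard reduction

$$\rho(n,L_h)=\max\{\rho(n,-\Delta_h),\ \rho(n,D_h)\}. \tag{9}$$

The symbols of $-\Delta_h$ and $-\Delta_{2h}$ are $2W(1-\sigma)$ and $Wv$. Since $h^2W=1/w$, the symbol of $D_h$ is $(W/\varepsilon)[(1-\sigma)^2+\varepsilon v]$. Its mean over $\theta$ is $l_0=W\delta/\varepsilon$. Put

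$$\beta=\alpha/\delta.$$

For $D_h$ we then have $a=\beta(1+\sigma^2+\varepsilon v)$ and $b=2\beta\sigma$, so that

$$P_\theta(z)=\beta\big[(z-\sigma)^2+\varepsilon v\big]-(1-\beta)(1-z^2), \tag{10}$$

$$\tau(\theta)=\beta\big[(1+\sigma)^2+\varepsilon v\big](1-\beta\sigma). \tag{11}$$

The roots of (10) are

$$z_\pm=\beta\sigma\pm\sqrt{(1-\beta)(1-\beta\sigma^2)-\beta\varepsilon v}. \tag{12}$$

### 4.2 Location of the spectrum

Assume $0<\beta<1$. Let $P_1$ and $P_2$ be the polynomials (10) at the frequencies $(\pi,0,\dots,0)$ and $(\pi/2,0,\dots,0)$ of $\Theta_{mix}$. There $(\sigma,v)$ equals

$$(\sigma_1,v_1)=(1-2w,0),\qquad(\sigma_2,v_2)=(1-w,w),$$

respectively. Their larger roots are

$$r_1=\beta(1-2w)+\sqrt{(1-\beta)\big(1-\beta(1-2w)^2\big)},$$

$$r_2=\beta(1-w)+\sqrt{(1-\beta)\big(1-\beta(1-w)^2\big)-\beta\varepsilon w},$$

where we set $r_2=0$ if the last radicand is negative. Define

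$$r=\max\{2\beta-1,\ r_1,\ r_2\},\qquad m=1-r^2, \tag{13}$$

$$g(t)=(1+t)\big(1+t+\varepsilon(1-t)\big),\qquad F(t)=\beta(1-\beta t)g(t),\qquad M=\max_{0\le t\le1}F(t). \tag{14}$$

The number $M$ is explicit. Indeed, $\log F$ is strictly concave on $[0,1]$, and $F'(t)=\beta(q_0-2q_1t-q_2t^2)$ with

$$q_0=2-\beta(1+\varepsilon),\qquad q_1=2\beta+\varepsilon-1,\qquad q_2=3\beta(1-\varepsilon).$$

Hence $M=F(t_*)$, where

$$t_*=\begin{cases}0,&q_0\le0,\\ 1,&q_0\ge2q_1+q_2,\\ q_0\big/\big(q_1+\sqrt{q_1^2+q_0q_2}\,\big),&\text{otherwise.}\end{cases} \tag{15}$$

**Lemma 3** For $D_h$ and $0<\beta<1$, we have $1-w\le r<1$. The set $\Sigma$ contains $1-M$ and $r^2$, and it lies in the closed disc with diameter $[1-M,r^2]$.

Proof. For $i=1,2$ we have $P_i(1)>0$, and the vertex $\beta\sigma_i$ of $P_i$ is less than one. So $r<1$. If $2\beta-1<1-w$, then $P_1(1-w)=w(2\beta-2+w)<0$, and hence $r_1>1-w$. In all cases, therefore,

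$$1-w\le r<1,\qquad \beta\le\frac{1+r}2,\qquad P_1(r)\ge0,\qquad P_2(r)\ge0. \tag{16}$$

When $\cos\theta_j=t_*$ for all $j$, we have $\tau=M$, so $1-M\in\Sigma$. Either $r$ is a root of $P_1$ or $P_2$, or $r^2=(2\beta-1)^2=1-\tau(0)$. So $r^2\in\Sigma$. The inclusion in the disc is proved in three steps.

*Step 1: low frequencies.* Here $0\le\sigma\le1$, and (5) and (11) give $\tau\le F(\sigma)\le M$. By log-concavity in $\sigma$,

$$\tau\ge\beta(1+\sigma)^2(1-\beta\sigma)\ge\min\{\beta,\ 4\beta(1-\beta)\}.$$

Since $0\le\sigma_1\le r$, the inequality
$$0\le P_1(r)=r^2-1+\beta-\beta\sigma_1(2r-\sigma_1)$$
gives $\beta\ge m$. If $\beta\ge1/2$, then $4\beta(1-\beta)=1-(2\beta-1)^2\ge m$. If $\beta<1/2$, then $4\beta(1-\beta)>\beta\ge m$. Thus $1-\tau\in[1-M,r^2]$.

*Step 2: real roots.* Let $\theta\in\Theta_{mix}$. Replacing $\theta$ by $\bar\theta$ does not change the squared roots, so in Steps 2 and 3 we assume $\sigma\ge0$. Choose $k$ with $\cos\theta_k=-t$, where $0\le t\le1$. Then

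$$\sigma\le1-w-wt\le r,\qquad v\ge w(1-t^2).$$

Using (10) and (16), we obtain

$$\begin{aligned}P_\theta(r)&\ge\beta\big[(r-1+w+wt)^2+\varepsilon w(1-t^2)\big]-(1-\beta)(1-r^2)\\&=t^2P_1(r)+(1-t^2)P_2(r)+2\beta w(r-1+w)(t-t^2)\ \ge0.\end{aligned}$$

The vertex $\beta\sigma$ of $P_\theta$ lies in $[0,r]$. So if the roots are real, then $|z_-|\le z_+\le r$. Moreover $(1+z_-)(1+z_+)=P_\theta(-1)=a+b$ and $1-z_-=1+z_+-b$. Therefore

$$1-z_-^2=(a+b)\Big(1-\frac b{1+z_+}\Big)\le(a+b)\Big(1-\frac b2\Big)\le F(\sigma)\le M. \tag{17}$$

Both squared roots thus lie in $[1-M,r^2]$.

*Step 3: non-real roots.* Let $z$ be a non-real root, and put

$$\lambda=z^2,\qquad y=\sigma^2,\qquad A=|\lambda|=a-1,\qquad N=\beta(1+\varepsilon)-1.$$

Then $A>\beta^2y$ and $\operatorname{Re}\lambda=2\beta^2y-A$. By (12) and (5), $\beta\varepsilon v>(1-\beta)(1-\beta y)\ge(1-\beta)v$, so $N>0$. Also $-N=1-F(0)\ge1-M$. It therefore suffices to place $\lambda$ in the disc with diameter $[-N,r^2]$. This amounts to

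$$\Gamma(y,A):=\operatorname{Re}\big[(\lambda-r^2)(\bar\lambda+N)\big]=A^2+(N-r^2)(2\beta^2y-A)-Nr^2\le0. \tag{18}$$

With $k$ as in Step 2, Cauchy-Schwarz gives

$$\sigma\le\sum_{j\ne k}w_j\cos\theta_j\le\sqrt{(1-w)(1-v)}\le\sqrt{r(1-v)}.$$

So $v\le1-y/r$, and $(y,A)$ belongs to the convex polygon

$$0\le y\le r^2,\qquad\beta^2y\le A\le A_1(y):=N+\beta y(1-\varepsilon/r).$$

The polynomial $\Gamma$ is convex in $(y,A)$, so it is enough to check (18) at the vertices. On the edge $A=\beta^2y$ we have $\Gamma=(A-r^2)(A+N)\le0$. At $(0,N)$ we have $\Gamma=0$. The only other possible vertex is $(r^2,A_1(r^2))$, which occurs when $A_1(r^2)>\beta^2r^2$.

At that vertex $A=(1-r)N+\beta r(1+r)-r$. Put

$$X=A-r^2,\quad\eta=2r^2(1-\beta^2),\quad\mu=\frac{r\,[1+r^2-\beta(1+r)]}{1-r},\quad\chi=\frac\eta{1-r}-2r^2=\frac{2r^2(r-\beta^2)}{1-r}.$$

Then $X>-\eta/2$ and $N-r^2=X/(1-r)+\mu$. Consequently

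$$-\Gamma=(N-r^2)(X+\eta)-X(X+2r^2)=\frac r{1-r}X^2+(\chi+\mu)X+\mu\eta. \tag{19}$$

From $\beta\le(1+r)/2$ we get

$$\mu\ge\frac{r(1-r)}2>0,\qquad\chi\ge-\frac{r^2(1-r)}2\ge-\mu.$$

So (19) is nonnegative if $X\ge0$. Otherwise write $X=-s\eta$ with $0<s<1/2$. We have

$$2\mu-\chi=\frac{2r(1-\beta)(1-r\beta)}{1-r}\ge0,\qquad\frac{r\eta}{1-r}=\frac\eta{1-r}-\eta\ge\chi.$$

Hence
$$-\Gamma/\eta\ge\chi s^2-(\chi+\mu)s+\mu=(1-s)(\mu-\chi s)\ge0.$$
This proves (18) and the lemma. □

### 4.3 Optimal smoothing factors

We first record the result for the velocity blocks. It is a direct consequence of the classical red-black analysis [3,10].

**Proposition 4** For $-\Delta_h$ and $\alpha=1$, the optimal outer weight and its smoothing factor are

$$\omega_\Delta=\frac{16}{9+8w(2-w)},\qquad\rho_\Delta=\frac{9-8w(2-w)}{9+8w(2-w)}.$$

Proof. Here $a=1$ and $b=\sigma$. On $\overline\Theta_{low}$, the function $\tau=(1+\sigma)(1-\sigma/2)$ has range $[1,9/8]$. On $\Theta_{mix}$, the squared roots are $0$ and $\sigma^2$, and $\max|\sigma|=1-w$. So $\Sigma$ is real, with extreme points $-1/8$ and $(1-w)^2$. Minimizing (8) gives the result. □

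We can now state the main theorem.

**Theorem 5** Let $d\ge2$ and $c>0$, and let the mesh sizes be arbitrary. Apply (6) to $D_h$ with $\alpha,\omega>0$.

(i) If $\alpha\ge\delta$, then $\rho(1,D_h)\ge1$.

(ii) If $\alpha<\delta$, then with $\beta=\alpha/\delta$ and with $m,M$ given by (13)-(15),

$$\rho(1,D_h)=\max\{1-\omega m,\ \omega M-1\}. \tag{20}$$

Thus $\rho(1,D_h)<1$ if and only if $\alpha<\delta$ and $\omega<2/M$. For each $\alpha<\delta$, and in particular for $\alpha=1$, the optimal one-stage weight and smoothing factor are

$$\omega_{opt}=\frac2{M+m},\qquad\rho_{opt}=\frac{M-m}{M+m}. \tag{21}$$

Proof. If $\beta\ge1$, then $\tau(0)=4\beta(1-\beta)\le0$, and (8) gives (i).

Let $\beta<1$. The map $\lambda\mapsto1-\omega+\omega\lambda$ sends the disc of Lemma 3 to the disc with diameter $[1-\omega M,1-\omega m]$. On a disc with real center, the modulus attains its maximum at an endpoint of the real diameter. Both endpoints are images of points of $\Sigma$, so (8) gives (20). The two terms in (20) are decreasing and increasing in $\omega$, respectively, and equating them gives (21). □

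Next we optimize the remaining parameters. We also allow the weights to depend on the color:

$$S=I-(\omega_RE_R+\omega_BE_B)\big(I-S^B(\alpha_B)S^R(\alpha_R)\big),\qquad\alpha_R,\alpha_B,\omega_R,\omega_B>0. \tag{22}$$

**Theorem 6** Let $d\ge2$ and $c>0$, and let the mesh sizes be arbitrary. Put

$$\beta_*=1-\frac{w+\min\{w,\varepsilon\}}4,\qquad m_*=4\beta_*(1-\beta_*),$$

and let $M_*$ be the value of $M$ at $\beta=\beta_*$.

(i) The minimum of $\rho(1,D_h)$ over all schemes (22) is

$$\rho_*(c)=\frac{M_*-m_*}{M_*+m_*}.$$

It is attained by (6) with $\alpha_*=\delta\beta_*$ and $\omega_*=2/(M_*+m_*)$.

(ii) On a fixed grid, $\rho_*(c)$ is strictly decreasing for $0<c\le1/4$ and strictly increasing for $c\ge1/4$.

(iii) For (6) with $\omega=1$, an optimal inner weight is $\delta\beta_*$ if $M_*+m_*\le2$. Otherwise it is $\delta\beta$, where $\beta$ is the unique solution of $M+m=2$ in $(0,\beta_*)$.

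Proof. (i) Consider (6) first. By (21), we must minimize $K=M/m$ over $0<\beta<1$. From (10),

$$P_1(2\beta-1)=4\beta w\,[w-2(1-\beta)],\qquad P_2(2\beta-1)=\beta w\,[w+\varepsilon-4(1-\beta)].$$

Both values are nonnegative exactly when $\beta\ge\beta_*$, and at least one vanishes at $\beta_*$.

Let $\beta\ge\beta_*$. Then $2\beta-1\ge1-w$ lies to the right of the vertices of $P_1$ and $P_2$, so $r=2\beta-1$. Hence

$$K=\max_{0\le t\le1}g(t)\Big[\frac{1-t}{4(1-\beta)}+\frac t4\Big], \tag{23}$$

which is nondecreasing in $\beta$.

Let $\beta\le\beta_*$. Then $r$ is a root of $P_1$ or $P_2$, so $\min_iP_i(r)=0$ by (16). Equivalently,

$$\frac{1-\beta}\beta=\frac{\min_i\big[(r-\sigma_i)^2+\varepsilon v_i\big]}{1-r^2}. \tag{24}$$

The right side is continuous and strictly increasing in $r\in[1-w,1)$. So $r$ is continuous and strictly decreasing in $\beta$. By (24),

$$\frac m\beta=\min_i\big[1-2r\sigma_i+\sigma_i^2+\varepsilon v_i\big],$$

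which is nondecreasing in $\beta$ because $\sigma_i\ge0$. By (14), $M/\beta$ is nonincreasing. Thus $K$ is nonincreasing on $(0,\beta_*]$, and $\beta_*$ is a minimizer.

Now consider (22). Let $a_0,b_0$ be the values of $a,b$ for $\alpha=1$. In the basis of (7),

$$I-S=\begin{pmatrix}\xi_R&0\\ \kappa b_0&\xi_B\end{pmatrix}\begin{pmatrix}a_0&-b_0\\-b_0&a_0\end{pmatrix},\qquad\xi_R=\omega_R\alpha_R,\quad\xi_B=\omega_B\alpha_B,\quad\kappa=\omega_B\alpha_R\alpha_B.$$

Put $\xi=(\xi_R+\xi_B)/2$. The scheme (6) with $\alpha=\kappa/\xi$ and $\omega=\xi^2/\kappa$ has the same matrix with $\xi_R$ and $\xi_B$ both replaced by $\xi$. We compare the two schemes.

For low $\theta$, both contribute $|1-(a_0+b_0)(\xi-\kappa b_0/2)|$ to the smoothing factor. In particular, both factors are at least one if $\alpha\ge\delta$.

For every $\theta$, the two matrices $I-S$ have the same trace. Since $a_0\ge|b_0|$, their determinants satisfy
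$$\xi_R\xi_B(a_0^2-b_0^2)\le\xi^2(a_0^2-b_0^2).$$
So whenever (6) has real eigenvalues, (22) has real eigenvalues with the same mean and at least the same separation. Its spectral radius is then no smaller.

For $\alpha<\delta$, the proof of Lemma 3 shows that the factor of (6) is attained either by a low-frequency contribution or by a real eigenvalue on $\Theta_{mix}$. Hence the factor of (22) is at least that of (6), and (i) follows.

(ii) By (23), $M_*/m_*=\max_{0\le t\le1}J(t,\varepsilon)$, where

$$J(t,\varepsilon)=(1+t)\big(1+t+\varepsilon(1-t)\big)\Big[\frac{1-t}{w+\min\{w,\varepsilon\}}+\frac t4\Big].$$

Since $J(1,\varepsilon)=1<J(0,\varepsilon)$, the maximum is attained at some $t<1$. Fix $t<1$. For $\varepsilon\ge w$, the function $J$ is strictly increasing in $\varepsilon$. For $\varepsilon<w$,

$$\frac{\partial J}{\partial\varepsilon}=\frac{1-t^2}{(w+\varepsilon)^2}\Big[(1-t)w+\frac{t(w+\varepsilon)^2}4-(1+t)\Big]<0.$$

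Thus $M_*/m_*$ increases strictly as $\varepsilon$ moves away from $w$ in either direction. Since $\varepsilon=w/(4c)$, this proves (ii).

(iii) We claim that $M$ is nondecreasing in $\beta$. The maximizer $t_*$ is unique, so the envelope theorem gives $dM/d\beta=(1-2\beta t_*)g(t_*)$. This is nonnegative if $\beta\le1/2$ or $t_*=0$. In the remaining case $F'(t_*)\ge0$, so

$$\frac\beta{1-\beta t_*}\le\frac{g'(t_*)}{g(t_*)}\le\frac2{1+t_*}.$$

This gives $\beta t_*\le(2-\beta)/3<1/2$ and proves the claim.

For $\omega=1$, the factor (20) is $\max\{r^2,M-1\}$. By the proof of (i), $r^2$ is continuous, decreases strictly up to $\beta_*$, and increases afterwards. Also $r^2>M-1$ for small $\beta$. So the minimum is attained where $r^2=M-1$ if this happens before $\beta_*$, and at $\beta_*$ otherwise. □

**Corollary 7** Relax the velocity blocks as in Proposition 4 and the last block by any scheme (22). Then $\rho(1,L_h)=\rho(1,D_h)$, so Theorems 5 and 6 hold for the Stokes system (2). No other choice of velocity weights gives a smaller factor.

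Proof. By (9) and Theorem 6, it suffices to show that $\rho_*(1/4)>\rho_\Delta$. At $c=1/4$ we have $\varepsilon=w$, $\beta_*=1-w/2$ and $m_*=w(2-w)$. Moreover,

$$M_*\ge F(1/3)=\frac{16}{27}\Big(1-\frac{w^2}4\Big)\Big(2+\frac w2\Big)>\frac{32}{27}>\frac98.$$

Comparison with Proposition 4 completes the proof. □

For equal mesh sizes, an optimal choice is therefore

$$c=\frac14,\qquad\alpha=\Big(1+\frac1d\Big)\Big(1-\frac1{2d}\Big),\qquad\omega=\omega_*.$$

For $d=2$ this gives $\alpha=9/8$, $M_*/m_*=(190+127\sqrt{127})/972$, $\omega_*\approx0.9995$ and $\rho_*\approx0.25035$. Table 1 lists further rounded values of the formulas.

Table 1. One-sweep smoothing factors of the Stokes system for equal mesh sizes.

| $c$ | 2D, $\alpha=1$, $\omega_{opt}$ | 2D, $\rho_*$ | 3D, $\alpha=1$, $\omega_{opt}$ | 3D, $\rho_*$ |
|---|---|---|---|---|
| 1/16 | 0.508 | 0.500 | 0.628 | 0.556 |
| 1/8 | 0.367 | 0.342 | 0.514 | 0.445 |
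| 1/4 | 0.355 | 0.250 | 0.514 | 0.384 |
| 1 | 0.450 | 0.373 | 0.595 | 0.515 |

### 4.4 The one-stage scheme on a square grid

We now specialize to the setting of [13, Theorem 4].

**Corollary 8** Let $d=2$, $h_1=h_2$ and $\alpha=1$. For every $c>0$, formula (21) holds with

$$\beta=\frac{16c}{1+20c},\qquad\varepsilon=\frac1{8c},\qquad m=\min\{\beta,\ 1-\beta^2\},\qquad M=F(t_*),$$

$$t_*=\frac{192c^2}{1+12c+96c^2+\sqrt{1+24c+336c^2-6912c^3+82944c^4}}.$$

The factor $\rho_{opt}$ has its unique minimum at $c=(3+2\sqrt5)/44$, where $\rho_{opt}\approx0.320$.

Proof. Here $w=1/2$, $r_1^2=1-\beta$ and $P_2(z)=z^2-\beta z$. So $r_2=\beta>2\beta-1$, which gives $m$. Since $\varepsilon=2/\beta-5/2$, we have $q_0=3\beta/2>0$ and $q_0-2q_1-q_2=13-13\beta-4/\beta<0$. The third case of (15) then gives $t_*$.

As $c$ increases, $\varepsilon$ decreases and $\beta$ increases from $0$ to $4/5$. Put $\beta_0=(\sqrt5-1)/2$. For $\beta\le\beta_0$, the ratio $M/m=\max_t(1-\beta t)g(t)$ is strictly decreasing in $c$. For $\beta\ge\beta_0$,

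$$\frac Mm=\max_{0\le t\le1}\frac{(1+t)\,\ell\,(1-\beta t)}{1-\beta^2},\qquad\ell=\Big(2-\frac32\beta\Big)(1-t)+2\beta t\in\Big[\frac45,\frac85\Big].$$

Since $\beta>3/5$, the logarithmic $\beta$-derivative of the expression being maximized satisfies

$$\frac{2t-\frac32(1-t)}\ell+\frac{1-t}{(1-\beta)(1-\beta t)}-\frac1{1+\beta}\ \ge\ \frac54t+\Big(\frac52-\frac{15}8\Big)(1-t)-\frac1{1+\beta}>0.$$

So the unique minimum is at $\beta_0$, which corresponds to the stated value of $c$. □

The number $1-M$ is the value $S_{min}$ found in [13]. The difference lies at the upper end of the spectrum. At $c=1/8$ we obtain $M=121/98$ and $m=4/7$, so $\omega_{opt}=196/177$ and $\rho_{opt}=65/177$. By Corollary 8, once all high frequencies are included, the bound $11/43$ does not hold for this scheme at any $c$.

The additional modes also affect actual multigrid cycles. Each sweep multiplies the error $\vec u=0$, $p=(-1)^{k_1}$ by exactly $1-\omega\beta$. Full weighting annihilates its residual, so a coarse-grid correction with that restriction leaves it unchanged. At $c=1/8$ the one-stage formula of [13] gives $\omega=28/31$ (evaluated there as $98/217$), and this error is multiplied by $15/31$ per sweep.

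The inner weight improves on [13] even in the restricted measure used there. Take $c=1/8$ and $\alpha=7/8$, so that $\varepsilon=1$ and $\beta=1/2$. For low $\theta$ we have $1-\sigma\le v\le1-\sigma^2$, and (11) gives

$$1+\tfrac14\sigma^2(1-\sigma)\le\tau\le(1+\sigma)(1-\sigma/2)\le\tfrac98.$$

With $\omega=16/17$, the restricted factor is thus at most $1/17$, compared with $25/217$.

### 4.5 Repeated sweeps

Every pair of weights that smooths in one sweep also gives a convergent relaxation, and its smoothing rate for many sweeps is explicit.

**Theorem 9** In the setting of Theorem 5, let $0<\alpha<\delta$ and $0<\omega<2/M$. Then $S(\alpha,\omega)$ has spectral radius less than one on every $V(\theta)$ with $\theta,\bar\theta\ne0$, and

$$\lim_{n\to\infty}n\,\rho(n,D_h)^n=\frac{\beta}{4\mathrm e\,\omega(1-\beta)}.$$

Proof. On pairs of two high frequencies, the spectral radius is at most $\rho(1,D_h)<1$. These pairs do not affect the limit.

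Let $\theta\in\overline\Theta_{low}\setminus\{0\}$. If the roots of $P_\theta$ are real, then $P_\theta(1)>0$ and $0\le\beta\sigma<1$ give $|z_-|\le z_+<1$, and (17) applies. If they are not real, we repeat Step 3 of Lemma 3 with $r$ replaced by $1$, using $v\le1-y$ from (5). The last vertex does not occur, because $A_1(1)=2\beta-1<\beta^2$.

In both cases the eigenvalues of $S$ lie in the disc with diameter $[1-\omega M,1]$. They differ from $1$, since $\det T=a^2-b^2>0$, and so their modulus is less than one. By compactness, $S^n$ decays exponentially and uniformly on $\overline\Theta_{low}$ outside any neighborhood of $0$.

At $\theta=0$, the eigenvalues of $T$ are $0$ and $4\beta(1-\beta)=F(1)\in(0,M]$. Near $0$ they continue to simple real eigenvalues $\zeta$ and $\zeta'$. From $\zeta\zeta'=a^2-b^2$ we see that $\zeta>0$ for small $\theta\neq0$, and that $a-b\sim(1-\beta)\zeta$ as $\theta\to0$. The coefficient of $\varphi_{\bar\theta}$ in $S^n\varphi_{\bar\theta}$ is

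$$\gamma(1-\omega\zeta)^n+(1-\gamma)(1-\omega\zeta')^n,$$

where, using $\zeta+\zeta'=2a-b^2$,

$$\gamma=\frac{\zeta'-\tau}{\zeta'-\zeta}=\frac{(a-b)(1+b/2)-\zeta}{\zeta'-\zeta}\sim-\frac{\beta\zeta}{4(1-\beta)}.$$

The second term of the coefficient decays exponentially, uniformly near $0$. In every neighborhood of $0$, the eigenvalue $\zeta$ takes all sufficiently small positive values. For each fixed small $\zeta_0>0$,
$$\max_{0\le\zeta\le\zeta_0}n\zeta(1-\omega\zeta)^n\to\frac1{\mathrm e\,\omega}.$$
Letting $n\to\infty$ and then shrinking the neighborhood proves the limit. □

## 5. Conclusion

Within LFA with standard coarsening, the one-sweep smoothing factor of two-color distributive Jacobi relaxation is determined by two explicit numbers, $m$ and $M$, whenever it is below one. This holds in every dimension $d\ge2$, for all mesh aspect ratios and all $c>0$. It gives the exact range of positive weights that smooth, the optimal weights, and the optimal stabilization parameter $c=1/4$. Optimality here refers to one sweep and to smoothing alone. The effect of $c$ on the discretization error, and the effects of boundaries and of particular transfer operators, require a separate analysis.
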